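\documentclass{article}
\usepackage{fullpage,times,hyperref}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\X{\mathcal{X}}
\def\C{\mathcal{C}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\rec{\mathsf{R}}
\def\est{\mathsf{Est}}
\DeclareMathOperator{\sperr}{sperr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Multi-Label Prediction in Time Polylogarithmic in the Number of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Kakade, Langford and Zhang reduced the prediction of $d$ labels with nearly $k$-sparse conditional means to $O(k\log(d/k))$ regression problems. Their predictor takes time at least $d$ per example, and their regret bound involves the $\ell_1$ tail of the conditional mean. We give a reduction to $m=O(\epsilon^{-1}k\log(d/k))$ regression problems in which reconstruction takes $O(m^5)$ operations. Its regret is at most a constant times the regression regret, plus $1+\epsilon$ times the squared $\ell_2$ tail. The bound holds for all regressors at once, including those trained on the chosen compression matrix, and for fixed $\epsilon$ the number of subproblems is optimal. The main tool is a new code of constant rate over a polynomial alphabet, which can be list-recovered from a constant fraction of errors in time polynomial in both its length and the list size.
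\end{abstract}

\section{Introduction}

Consider a service that attaches tags to documents from a vocabulary of $d$ tags, of which about $k$ are plausible for any one document. Hsu, Kakade, Langford and Zhang~\cite{hklz} showed how to train such a service with only $m=O(k\log(d/k))$ regressors. One multiplies the label vector $y$ by a random matrix $A$, learns a predictor $H(x)$ of $Ay$, and applies a sparse reconstruction algorithm to $H(x)$. Write $p(x)=\E[y|x]$, and let $\Delta(x)$ be $p(x)$ with its $k$ largest entries removed. Their main theorem says that the resulting predictor $F$ satisfies
\begin{equation}\label{eq:old}
\E_x\|F(x)-p(x)\|_2^2\le C_1\,\E_x\|H(x)-Ap(x)\|_2^2+C_2\,\E_x\Big[\|\Delta(x)\|_2^2+\tfrac1k\|\Delta(x)\|_1^2\Big].
\end{equation}
The reconstruction algorithms behind this bound inspect every column of $A$. So although the number of regressors is logarithmic in $d$, the cost of tagging a document is still at least $d$.

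\medskip\noindent{\bf Reconstructing from learned measurements.}
Many compressed sensing algorithms run in sublinear time, but the reduction asks more of them than is usual. Its measurement error $H(x)-Ap(x)$ is produced by a learner that was trained on $A$. This error may depend on $A$ in any way, and may be concentrated on whichever rows the decoder needs most. We therefore need a guarantee for every error vector, with only a constant loss.

\medskip\noindent{\bf Our contributions.}
\begin{enumerate}
\item We prove a regret transform (Theorem~\ref{thm:regret}) in which the $\ell_1$ term of \eqref{eq:old} is absent, $C_2=1+\epsilon$, and $C_1$ is an absolute constant. It uses $m=O(\epsilon^{-1}k\log(d/k))$ subproblems and $O(m^5)$ operations per reconstruction.
\item We give the underlying recovery scheme (Theorem~\ref{thm:recon}). It has the $\ell_2/\ell_2$ guarantee for each real vector with high probability, and the $\ell_2/\ell_1$ guarantee for all nonnegative vectors. To our knowledge, neither guarantee was known together with an optimal number of rows, time $\mathrm{poly}(k,\log d)$, and a constant factor on worst-case measurement error.
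\item We construct the list-recoverable code that makes this possible (Theorem~\ref{thm:code}).
\end{enumerate}
These results are asymptotic. The constants, including $C_1$ and the exponent of the polynomial preprocessing time, are far too large for practice. We also do not obtain the uniform $\ell_2/\ell_1$ guarantee for vectors of arbitrary sign, which multi-label prediction does not require.

\medskip\noindent{\bf Prior work.}
Among later methods for large label sets, probabilistic label trees~\cite{plt} have regret bounds but train on the order of $d$ classifiers. Low-coherence embeddings~\cite{zs} have excess risk bounds for multi-class problems. Our closest predecessors are in sparse recovery.

For dense random matrices it is well known that the $\ell_1$ tail can be removed with high probability~\cite{cdd09,woj}, with decoders that take time at least $d$. Gilbert, Li, Porat and Strauss~\cite{glps10} obtained the factor $1+\epsilon$ with $O(\epsilon^{-1}k\log(d/k))$ rows in sublinear time. They allow measurement error, but their analysis permutes it at random, so it must be independent of the matrix. Their bound also loses a factor that grows with $k$. Nakos and Song~\cite{ns} improved the running time for exact measurements. Both algorithms are faster than ours.

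Among uniform guarantees, Gilbert, Strauss, Tropp and Vershynin~\cite{gstv} obtain $\ell_2/\ell_1$ recovery in sublinear time with extra logarithmic factors in the number of rows. With $O(k\log d)$ rows, the schemes of \cite{glps17,ln} obtain the weaker $\ell_1/\ell_1$ guarantee from exact measurements. Cheraghchi and Nakos~\cite{cn} list the heavy entries of any nonnegative vector from an exact sketch of size $O(k\log(d/k))$. Like them, and following \cite{cm}, we search a tree of prefixes. Our trees have constant depth, because in a deep tree a small measurement error can erase an entire level.

The use of list recovery to identify large coordinates comes from \cite{inr,gnprs}, and the idea of linking pieces of an index along an expander comes from \cite{glps17,lnnt}. The available codes do not have the parameters we need. As the list size grows, the known analyses of Parvaresh--Vardy codes~\cite{guv} and folded Reed--Solomon codes~\cite{gr} require a vanishing rate or a superpolynomial alphabet. The decoders of Hemenway and Wootters~\cite{hw} and of Jeronimo~\cite{jer} are efficient for fixed list size. Doron and Wootters~\cite{dw} handle large lists that come from a union of codewords, with high probability over a randomized encoding. We handle all lists, although we do not reach the linear running time that they ask for. Our decoder also draws on the reduction from list decoding to unique games in \cite{dhklt}, and on the local-to-global argument for unique games on expanders in \cite{akkstv}.

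\section{Preliminaries}

Fix $1\le k\le d/2$ and $0<\epsilon\le1$. The data $(x,y)$ come from a distribution on $\X\times\R^d$, and $p(x)=\E[y|x]$ is square integrable. In multi-label problems $y\in\{0,1\}^d$, so $p(x)\ge0$.

An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix. The vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere, and $v_{(1:k)}$ keeps the $k$ entries of largest magnitude. Ties are broken by index. Put
\[
\sigma_k(v)=\|v-v_{(1:k)}\|,\qquad
\sperr(k,v)=\sigma_k(v)^2+\tfrac1k\|v-v_{(1:k)}\|_1^2,\qquad
\|v\|_{[2k]}=\max_{|I|\le 2k}\|v_I\|.
\]
The letter $C$ denotes absolute constants, and $\log$ is to base two. Running times count arithmetic operations, comparisons, and accesses to tables prepared together with $A$.

A matrix $\Gamma$ is \emph{$(n,\delta)$-RIP} if $\big|\|\Gamma v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $n$-sparse $v$. For $n\ge2k$ and $\delta\le1$, this implies
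\begin{equation}\label{eq:rip}
\|(\Gamma^\top\Gamma-I)v\|_{[2k]}\le\delta\|v\|\quad\text{for $(n-2k)$-sparse $v$},\qquad
\|\Gamma^\top e\|_{[2k]}\le2\|e\|\quad\text{for all $e$}.
\end{equation}

We use the following theorem on Orthogonal Matching Pursuit (OMP), due to Zhang~\cite{zhang}, in the form given by Cohen, Dahmen and DeVore~\cite{cdd17}. There are absolute constants $\omega\in\mathbb N$ and $\delta_*>0$ such that, if $\Gamma$ has unit columns and is $((\omega+1)n,\delta_*)$-RIP, then for every $h$ the result $\wt z$ of $\omega n$ steps of OMP satisfies
\begin{equation}\label{eq:omp}
\|h-\Gamma\wt z\|\le C\min\{\|h-\Gamma z\|: z\text{ is $n$-sparse}\}.
\end{equation}
Set $k_1=2(\omega+2)k$ and $\delta=c_0\sqrt\epsilon$, where $c_0\le\min(\delta_*,1/2)$ is a small absolute constant chosen in Section~\ref{sec:proof-recon}. From now on, ``RIP'' means $(k_1,\delta)$-RIP.

\section{Learning and Prediction}

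We keep the training procedure of \cite{hklz}. Given $A\in\R^{m\times d}$, any regression algorithm is run on each of the $m$ targets $(Ay)_i$, which yields $H:\X\to\R^m$. The prediction at $x$ is $F(x)=\rec(H(x))$. The one change is that $A$ and the reconstruction algorithm $\rec$ are drawn together, so $\rec$ can use the structure of $A$.

A regret factor is meaningful only once the scale of $A$ is fixed. Our matrices have entries $\pm1/\sqrt m$, which is the scale used in \cite{hklz} for comparison with other output codes. In fact each row will be a uniformly random sign vector. Every subproblem therefore has the same distribution as with a matrix of independent signs, and only the dependence between subproblems is different.

\section{Algorithms}

\subsection{Compression Functions}

Each label is first assigned a word of the following code.

\begin{theorem}\label{thm:code}
There are absolute constants $\eta,\rho\in(0,1)$ and $T,L_0\in\mathbb N$ with the following property. Let $L$ be a positive multiple of $L_0$, let $N\ge L$ be a power of two, and let $1\le\ell\le N$. In expected time $N^{O(L)}$ one can list a random code $\C\subset([N]^T)^L$ with $|\C|\ge N^{\rho L}$ and prepare a deterministic decoder for it. Given sets $S_1,\dots,S_L\subset[N]^T$ of size at most $\ell$, the decoder returns $O(\ell L)$ codewords in $O((\ell L)^4)$ operations. With probability at least $1-N^{-L}$ the decoder is \emph{correct}, meaning that for all such sets it returns every $c\in\C$ with
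\[
|\{j:c_j\notin S_j\}|\le\eta L .
\]
\end{theorem}

All proofs are in Section~\ref{sec:proofs}. Choose large absolute constants $C_L,C_N,C_m$, in this order. Let $\ell=2k+\lceil2k/\delta^2\rceil$, let $N$ be the least power of two with $N\ge C_N(\ell+\log d)$, and let $q=N^3$.

If $d\le q$, no structure is needed. In this case $A=\Phi$ is a matrix with $m=\lceil C_m\delta^{-2}k\log(d/k)\rceil$ rows and independent uniform entries $\pm1/\sqrt m$.

Suppose that $d>q$. Let $L$ be the least multiple of $L_0$ with $L\ge C_L\log d/\log N$, and set
\[
m_0=\lceil C_m\delta^{-2}k\log N\rceil,\qquad m=(T+2)Lm_0 .
\]
Then $L\le N$ and $N^{\rho L}\ge d$, so Theorem~\ref{thm:code} provides distinct codewords $c(1),\dots,c(d)$. The following random choices are all independent.
\begin{itemize}
\item For each label $i\in[d]$ and position $j\in[L]$, draw a uniform \emph{salt} $t_{ij}\in[q]$. For $0\le r\le T$, the \emph{buckets} of level $r$ are the elements of $[q]\times[N]^r$. At position $j$, label $i$ lies in the bucket formed by $t_{ij}$ and the first $r$ digits of $c(i)_j$. Let $B_{jr}$ be the $0/1$ matrix that sums a vector in $\R^d$ over these buckets.
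\item Draw a matrix $\Gamma_{jr}$ with $m_0$ rows, entries $\pm1/\sqrt{m_0}$, and one column per bucket of level $r$. For each row and each $a\in[N]^r$, the $q$ signs in the columns $[q]\times\{a\}$ are uniform subject to summing to zero.
\item Draw $\Phi\in\R^{Lm_0\times d}$ with independent uniform entries $\pm1/\sqrt{Lm_0}$.
\end{itemize}
The matrix $A$ is the stack of $\sqrt{Lm_0/m}\,\Phi$ and all the $\sqrt{m_0/m}\,\Gamma_{jr}B_{jr}$. Given $h\in\R^m$, let $h_\Phi$ and $h_{jr}$ be the corresponding pieces of $h$, divided by these scale factors. The errors $e_\Phi=h_\Phi-\Phi y$ and $e_{jr}=h_{jr}-\Gamma_{jr}B_{jr}y$ then satisfy
\begin{equation}\label{eq:noise}
\|e_\Phi\|^2+\frac1L\sum_{j,r}\|e_{jr}\|^2=(T+2)\|h-Ay\|^2 .
\end{equation}

\subsection{Reconstruction Algorithms}

Our subroutine $\est(\Gamma,\Lambda,h)$ reads only the columns of $\Gamma$ in a candidate set $\Lambda$. It runs $2\omega k$ steps of OMP on those columns to get $\wt z$, using least squares on all of $\Lambda$ instead if $|\Lambda|\le2\omega k$. It returns
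\[
w=\big(\wt z+\Gamma^\top(h-\Gamma\wt z)\big)_\Lambda .
\]
Let $\mathrm{top}_n(w,\Lambda)$ be the $n$ elements of $\Lambda$ on which $|w|$ is largest, or all of $\Lambda$ if $|\Lambda|\le n$. The \emph{children} of a bucket are its extensions by one digit.

\begin{algorithm}[ht]
\caption{Reconstruction algorithm $\rec(h)$. If $d\le q$, only the last two lines are run, with $\Lambda=[d]$ and $h_\Phi=h$.}
\label{alg:rec}
\begin{algorithmic}
\FOR{$j=1,\dots,L$}
  \STATE $\Lambda_0\gets[q]$
  \FOR{$r=0,\dots,T$}
    \STATE $\Lambda_r'\gets\mathrm{top}_\ell(\est(\Gamma_{jr},\Lambda_r,h_{jr}),\Lambda_r)$
    \STATE if $r<T$, let $\Lambda_{r+1}$ be the set of children of $\Lambda_r'$
  \ENDFOR
  \STATE $S_j\gets$ the buckets in $\Lambda_T'$, with their salts removed
\ENDFOR
\STATE $\Lambda\gets$ the labels whose codewords the decoder of Theorem~\ref{thm:code} returns on $S_1,\dots,S_L$
\STATE $w\gets\est(\Phi,\Lambda,h_\Phi)$, \quad $J\gets\mathrm{top}_{2k}(w,\Lambda)$
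\STATE return $\wh y=w_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:recon}
The pair $(A,\rec)$ can be sampled in expected time polynomial in $d/\epsilon$. The matrix has $m=O(\epsilon^{-1}k\log(d/k))$ rows, each uniform on $\{\pm1/\sqrt m\}^d$. The algorithm returns a $2k$-sparse vector in $O(m^5)$ operations. There is an absolute constant $C_1$ for which the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-(k/d)^{10}$, for all nonnegative $y\in\R^d$ and all $h\in\R^m$,
\[
\|\rec(h)-y\|^2\le C_1\|h-Ay\|^2+\sigma_k(y)^2+\tfrac\epsilon2\sperr(k,y).
\]
\item[(b)] For each $y\in\R^d$, with probability at least $1-(k/d)^{10}$, for all $h\in\R^m$,
\[
\|\rec(h)-y\|^2\le C_1\|h-Ay\|^2+(1+\tfrac\epsilon2)\,\sigma_k(y)^2 .
\]
\end{enumerate}
\end{theorem}

By part (a), $\rec$ is a valid reconstruction algorithm on nonnegative vectors in the sense of \cite{hklz}.

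\section{Analysis}

\subsection{General Robustness Guarantees}

Combining the two parts of Theorem~\ref{thm:recon} gives our main result.

\begin{theorem}[Regret Transform]\label{thm:regret}
Fix a distribution with $p(x)\ge0$ almost surely, and draw $(A,\rec)$ as above. With probability at least $1-(k/d)^8$, the following holds simultaneously for all measurable $H:\X\to\R^m$. The predictor $F=\rec\circ H$ satisfies
\[
\E_x\|F(x)-p(x)\|^2\ \le\ C_1\,\E_x\|H(x)-Ap(x)\|^2+(1+\epsilon)\,\E_x\,\sigma_k(p(x))^2 .
\]
On the same event, \eqref{eq:old} holds with $C_2=1+\epsilon$ for every distribution with nonnegative conditional means.
\end{theorem}

The quantity $\E_x\sigma_k(p(x))^2$ is the regret of the best $k$-sparse predictor, and it can be much smaller than the sparsity error in \eqref{eq:old}. For example, if unit mass is spread evenly over $n$ labels outside the top $k$, then $\sigma_k^2=1/n$, while $\sperr\ge1/k$.

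\begin{remark}\label{rem:signed}
If $p(x)$ may have negative entries, the displayed bound still holds with probability at least $1-(k/d)^4$, after adding $C(k/d)^4\,\E_x\|p(x)\|^2$ to its right side.
\end{remark}

For fixed $\epsilon$, the number of subproblems cannot be reduced by more than a constant factor, even with unlimited computation.

\begin{theorem}\label{thm:lower}
Let $x$ be uniform on the $k$-sparse vectors in $\{0,1\}^d$, and let $y=x$. Suppose that $A\in\R^{m\times d}$ has columns of norm at most one, and that some map $\rec$ satisfies the bound of Theorem~\ref{thm:regret} for all $H$, with some factor $C_1>0$. Then $m=\Omega\big(k\log(d/k)/\log(2+C_1)\big)$.
\end{theorem}

For Theorem~\ref{thm:recon}(b), the factor $1/\epsilon$ is also necessary when $\epsilon$ is above the order of $\sqrt{k\log d/d}$, by a lower bound of Price and Woodruff~\cite{pw}. That bound uses signed vectors, and we do not claim it for Theorem~\ref{thm:regret}.

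\subsection{Linear Prediction}

It is shown in \cite{hklz} that Gaussian compression barely increases the error of a linear predictor. This remains true for our dependent rows, with a weaker dependence on the confidence level.

\begin{theorem}\label{thm:linear}
Fix a square integrable $G:\X\to\R^d$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,
\[
\E_x\|AG(x)-Ap(x)\|^2\le\big(1+C/\sqrt{\alpha m}\big)\,\E_x\|G(x)-p(x)\|^2 .
\]
\end{theorem}

If $G$ is linear then so is $AG$, and so the compressed problem has a linear predictor that is nearly as accurate as $G$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:code}}

The code is a Tanner code~\cite{tanner} with random nonlinear constraints. Decoding has three steps. Peeling turns the lists into a graph of bounded degree, in which each codeword that we seek spans many edges. A semidefinite inequality then replaces the lists by lists of constant average size. Reed--Solomon decoding finishes the job.

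\medskip\noindent{\bf Construction.}
Let $\eta=2^{-9}$ and $\theta=2^{-19}$. By Friedman's theorem~\cite{friedman}, there is a constant $D\ge2^{20}$, divisible by $16$, such that for every large $L$ some simple $D$-regular graph on $[L]$ has normalized adjacency matrix $W$ with
\begin{equation}\label{eq:exp}
\|W-\mathbf 1\mathbf 1^\top/L\|\le\theta^2 .
\end{equation}
Exhaustive search finds such a graph in time $L^{O(L)}$. Choose $L_0$ so that the graph exists and $\kappa=\theta^8L/4$ is an integer that is at least $2$.

Let $\Sigma=[N]^{16}$, $Q=|\Sigma|$, $P=Q^{D/4}$ and $T=16D$. An assignment $v$ of elements of $\Sigma$ to the edges gives each vertex $j$ a symbol $v_j\in\Sigma^D=[N]^T$, which lists the values on its edges. Identify the field $\F$ of order $N$ with a subset of $[P]$, and fix distinct $\alpha_1,\dots,\alpha_L\in\F$. Draw independent uniformly random functions $g_j:\Sigma^D\to[P]$. We say that $v$ \emph{realizes} a polynomial $f$ over $\F$ of degree less than $\kappa$ if $g_j(v_j)=f(\alpha_j)$ for all $j$. For each realizable $f$, we put one word $(v_1,\dots,v_L)$ that realizes it into $\C$. Distinct polynomials give distinct words.

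Fix $f$, and let $Z$ count the assignments that realize it. A vertex set $U$ touches at least $D|U|/2$ edges. Hence, for independent uniform assignments $v,v'$,
\[
\frac{\E Z^2}{(\E Z)^2}=\E_{v,v'}\prod_{j}\big(1+(P-1)\mathbf 1[v_j=v'_j]\big)
\le\sum_{U\subset[L]}P^{|U|}Q^{-D|U|/2}=(1+1/P)^L\le\frac54 .
\]
Chebyshev's inequality gives $\Pr[Z=0]\le1/4$. So with probability at least $1/2$, at least half of the polynomials are realizable. We check this by enumerating all $N^{O(L)}$ assignments, and we redraw the $g_j$ until it holds. Then $|\C|\ge N^\kappa/2\ge N^{\rho L}$ with $\rho=\theta^8/8$.

Call a vertex $j$ \emph{sound} if every $V\subset g_j^{-1}(\F)$ with $|V|\le N$ satisfies
\begin{equation}\label{eq:sound}
\sum_{e\ni j}|\{a_e:a\in V\}|\ge D|V|/8 .
\end{equation}
A set of $t$ symbols that violates \eqref{eq:sound} can be described by a partition of $[t]$ for each edge, together with fewer than $Dt/8$ values in $\Sigma$. So there are at most $t^{Dt}Q^{Dt/8}$ such sets. Each lies in $g_j^{-1}(\F)$ with probability $(N/P)^t\le Q^{(1-D/4)t}$. Since $t\le N=Q^{1/16}$, vertex $j$ is unsound with probability at most $\sum_{t\ge1}Q^{(1-D/16)t}\le N^{-D/2}$.

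These events are independent in a single draw, and redrawing at most doubles any probability. Thus more than $\eta L$ vertices are unsound with probability at most $2\cdot2^LN^{-D\eta L/2}\le N^{-L}$. We show that the decoder is correct whenever at most $\eta L$ vertices are unsound.

\medskip\noindent{\bf Peeling.}
A \emph{node} is a pair $(j,a)$ with $a\in S_j$ and $g_j(a)\in\F$. For an edge $e$ and a value $z\in\Sigma$, the \emph{class} $(e,z)$ consists of the nodes $(j,a)$ with $j\in e$ and $a_e=z$. Every node lies in exactly $D$ classes.

The decoder removes the nodes one at a time. At each step it chooses a node that lies in at least $D/32$ classes with at most $32$ remaining nodes.

Suppose that $t>0$ nodes remain, and that the remaining symbols at every vertex satisfy \eqref{eq:sound}. An edge has two endpoints, so at least $Dt/16$ classes are nonempty. At most $Dt/32$ classes have more than $32$ remaining nodes. Hence at least $Dt/32$ classes have between $1$ and $32$, and by averaging some node can be removed.

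If the process gets stuck, the remaining symbols at some vertex $j$ must therefore violate \eqref{eq:sound}. The decoder finds this vertex by counting, replaces $S_j$ by the empty set, and starts again. This happens at most $L$ times, and never to a sound vertex.

Once all nodes have been removed, \emph{mark} in each class the last $32$ of its nodes to be removed, or all of them if there are fewer. Every node is marked in at least $D/32$ classes. \emph{Link} two nodes at different vertices if they are both marked in a common class. Let $M$ be the adjacency matrix of the links, divided by $16D$, and partition it into blocks $M_{jj'}$ according to the vertices. The links over an edge $jj'$ form disjoint complete bipartite graphs, each on at most $32$ nodes and so of norm at most $16$. Thus
\begin{equation}\label{eq:blocks}
\|M_{jj'}\|\le W_{jj'}\qquad\text{for all }j,j'.
\end{equation}

\begin{lemma}\label{lem:links}
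Let $c\in\C$ have $c_j\notin S_j$ for at most $\eta L$ of the original lists. Let $U$ be the set of sound vertices $j$ with $c_j\in S_j$, and let $\chi$ be the indicator vector of the nodes $(j,c_j)$, $j\in U$. Then $\chi^\top M\chi\ge4\theta L$.
\end{lemma}
\begin{proof}
Put $\beta=2\eta=2^{-8}$, so that $|U^c|\le\beta L$. Let $U_0$ consist of the $\beta L$ vertices of $U$ whose nodes $(j,c_j)$ are removed first. There are at least $D\beta L/32$ ordered pairs $(j,j')$ of neighbors such that $j\in U_0$ and $(j,c_j)$ is marked in its class on the edge $jj'$. By \eqref{eq:exp}, the number of these pairs with $j'\in U_0\cup U^c$ is at most
\[
D\,\mathbf 1_{U_0}^\top W\mathbf 1_{U_0\cup U^c}\le D\beta L(2\beta+2\theta^2)\le D\beta L/64 .
\]
For each remaining pair, $(j',c_{j'})$ lies in the same class as $(j,c_j)$ and is removed later, so it is also marked. This gives at least $D\beta L/64$ distinct links. Therefore $\chi^\top M\chi\ge2\beta L/(64\cdot16)=4\theta L$.
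\end{proof}

\noindent{\bf Shortening the lists.}
The next lemma bounds $M$ by a matrix whose weight is spread evenly over all pairs of vertices.

\begin{lemma}\label{lem:sdp}
Given a symmetric $n\times n$ matrix $M$ satisfying \eqref{eq:blocks}, one can compute in $O(n^4)$ operations a symmetric matrix $K$ such that $\|K_{jj'}\|\le1$ for all $j,j'$, and
\[
M\preceq3\theta I+K/(2\theta L).
\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|_{S_p}$ for the Schatten norms. Let $X\succeq0$ have trace one, and put $g=L^{-1}\sum_{j,j'}\|X_{jj'}\|_{S_1}$. Factor $X$ so that $X_{jj'}=V_j^\top V_{j'}$. Set $R_j=(V_jV_j^\top)^{1/2}$ and $r_j=\|R_j\|_{S_2}$, so that $\sum_jr_j^2=1$. Polar decomposition gives $\|X_{jj'}\|_{S_1}=\|R_jR_{j'}\|_{S_1}$. Apply H\"older's inequality with exponents $4,2,4$ to the product $R_j^{1/2}(R_j^{1/2}R_{j'}^{1/2})R_{j'}^{1/2}$. This gives the upper half of the standard comparison between fidelity and affinity,
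\[
\tr(R_jR_{j'})\le\|X_{jj'}\|_{S_1}\le\big(r_jr_{j'}\tr(R_jR_{j'})\big)^{1/2}.
\]
By Cauchy--Schwarz, $\|W\|\le1$, and \eqref{eq:exp},
\[
\Big(\sum_{j,j'}W_{jj'}\|X_{jj'}\|_{S_1}\Big)^2
\le\sum_{j,j'}W_{jj'}\tr(R_jR_{j'})
\le\theta^2+\frac1L\sum_{j,j'}\tr(R_jR_{j'})\le\theta^2+g .
\]
Together with \eqref{eq:blocks}, this shows that $\tr(MX)\le\sqrt{\theta^2+g}\le\theta+g/(2\theta)$.

Form $K(X)$ by replacing the nonzero singular values of each block of $X$ by ones. This matrix is symmetric, its blocks have norm at most one, and $\tr(K(X)X)=Lg$. So $Y=M-K(X)/(2\theta L)$ satisfies $\tr(YX)\le\theta$ and $\|Y\|\le1+1/(2\theta)\le1/\theta$.

We now use matrix multiplicative weights~\cite{ak}. Let $\nu=\theta^3/2$. In round $t$, let $X_t$ be $\exp(\nu\sum_{s<t}Y_s)$ divided by its trace. Choose a symmetric $K_t$, with blocks of norm at most one, such that $Y_t=M-K_t/(2\theta L)$ has $\tr(Y_tX_t)\le2\theta$. The Golden--Thompson inequality and $e^{\nu Y_t}\preceq I+\nu Y_t+\nu^2Y_t^2$ give
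\[
\tr\exp\Big(\nu\sum_{s\le t}Y_s\Big)\le\big(1+2\nu\theta+\nu^2/\theta^2\big)\tr\exp\Big(\nu\sum_{s<t}Y_s\Big).
\]
After $t=\lceil4\theta^{-4}\ln(2n)\rceil$ rounds, the largest eigenvalue of the average of the $Y_s$ is at most $(\ln n)/(\nu t)+2\theta+\theta/2\le3\theta$. Let $K$ be the average of the $K_s$.

The choice $K_t=K(X_t)$ meets our requirement with $\theta$ to spare, so inverse polynomial accuracy is enough. The exponent has norm $O(\log 2n)$, and we approximate the exponential by a Taylor polynomial of even degree $O(\log 2n)$. After normalizing the trace, we apply $O(\log 2n)$ steps of $Z\mapsto(3Z-ZZ^\top Z)/2$ to each block. This keeps the singular values in $[0,1]$, and brings those above an inverse polynomial threshold inverse polynomially close to one. Each round costs $O(n^3\log 2n)$ operations.
\end{proof}

For each node $u$, the decoder forms the set $\mathcal N_u=\{u':K(u,u')\ge\theta^2\}$. A row of $K$ has squared norm at most $L$, so $|\mathcal N_u|\le\theta^{-4}L$.

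Let $c$ and $\chi$ be as in Lemma~\ref{lem:links}. Since $\|\chi\|^2\le L$, the two lemmas give $\chi^\top K\chi\ge2\theta^2L^2$. Hence some node $u$ has $\sum_{j\in U}K(u,(j,c_j))\ge2\theta^2L$. Each term is at most one, and the terms below $\theta^2$ contribute at most $\theta^2L$. So $\mathcal N_u$ contains $(j,c_j)$ for at least $\theta^2L$ values of $j$.

\medskip\noindent{\bf Recovering the polynomial.}
For each $u$, we apply Sudan's method~\cite{sudan} to the points $(\alpha_j,g_j(a))$ with $(j,a)\in\mathcal N_u$. The number of monomials $X^sY^t$ with $s+\kappa t<\theta^2L$ is at least $(\theta^2L)^2/(2\kappa)=2\theta^{-4}L$. So some nonzero combination $\Psi(X,Y)$ of them vanishes at all these points. If $f$ has degree less than $\kappa$ and passes through $\theta^2L$ of the points, then $\Psi(X,f(X))$ has more roots than its degree and is zero. In particular this holds, for some $u$, for the polynomial that $c$ realizes.

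The degree of $\Psi$ in $Y$ is bounded by a constant, so it has $O(1)$ such roots $f$. Interpolation and the root-finding procedure of Roth and Ruckenstein~\cite{rr} take $O(L^3)$ operations. Here we use tables of size $N^{O(1)}$ for field arithmetic and for roots of univariate polynomials of bounded degree. The decoder looks up the codeword of each realizable root and returns it.

There are $n\le\ell L$ nodes, so the output has $O(\ell L)$ words. Peeling costs $O((\ell L)^2)$ operations per attempt, and the total cost is $O((\ell L)^4)$. \qed

\subsection{Proof of Theorem~\ref{thm:recon}}\label{sec:proof-recon}

If $d>q$, then $d>k^3$ and $L=\Theta(\log d/\log N)$. So in both cases $m=\Theta(\delta^{-2}k\log(d/k))$ and $N=O(m)$. When the code is used, $\ell L=O(m)$ and $N^{O(L)}=d^{O(1)}$.

A call to $\est$ with $m'$ rows costs $O(km'(|\Lambda|+k))$ operations. Every candidate set has size $O(m^3)$, so these calls cost $O(m^5)$ in total. List recovery costs $O(m^4)$.

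Given the code and $\Gamma_{jr}$, the entries in a row of $\Gamma_{jr}B_{jr}$ depend on different salts. They are unbiased because of the zero-sum condition. So each row of $A$ is uniform.

For the error bounds, we first give deterministic conditions under which $\rec$ succeeds for every $h$. We then verify these conditions in two ways. The constants $C$ in the error bounds do not depend on $c_0$.

Call $(s,u)$ a \emph{$\gamma$-split} of $z$ for $\Gamma$ if $\Gamma z=\Gamma(s+u)$, the vector $s$ is $2k$-sparse, and
\[
\delta\|u\|+\delta\|\Gamma u\|+\|(\Gamma^\top\Gamma-I)u\|_{[2k]}+\|u_{\supp(s)}\|\le\gamma .
\]

\begin{lemma}\label{lem:est}
Let $\Gamma$ be RIP with unit columns, let $(s,u)$ be a $\gamma$-split of $z$, and let $h=\Gamma z+e$. For any $\Lambda$, put $w=\est(\Gamma,\Lambda,h)$ and $\Lambda'=\mathrm{top}_\ell(w,\Lambda)$. Then both $\xi=\|(w-s-u)_\Lambda\|_{[2k]}$ and $\|s_{(\Lambda')^c}\|$ are at most $C(\|e\|+\gamma+\|s_{\Lambda^c}\|)$.
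\end{lemma}
\begin{proof}
We have $\|h-\Gamma s_\Lambda\|\le\|e\|+\|\Gamma u\|+2\|s_{\Lambda^c}\|$. Apply \eqref{eq:omp} to the columns in $\Lambda$, and then the RIP to $\wt z-s_\Lambda$. This gives
\[
\|s-\wt z\|\le C(\|e\|+\|\Gamma u\|+\|s_{\Lambda^c}\|).
\]
On $\Lambda$, the vector $w-s-u$ equals
\[
(\Gamma^\top\Gamma-I)(s-\wt z)+(\Gamma^\top\Gamma-I)u+\Gamma^\top e .
\]
Since $s-\wt z$ is $(k_1-2k)$-sparse, \eqref{eq:rip} gives $\xi\le\delta\|s-\wt z\|+\gamma+2\|e\|$. The first bound follows, because $\delta\|\Gamma u\|\le\gamma$.

The second bound is trivial if $\Lambda'=\Lambda$. Otherwise $\Lambda'\setminus\supp(s)$ has at least $2k/\delta^2$ elements. It therefore contains a set $I'$ of size $2k$ with $\|u_{I'}\|\le\delta\|u\|$. Let $I=\supp(s)\cap(\Lambda\setminus\Lambda')$. Then $\|w_I\|\le\|w_{I'}\|$ by the choice of $\Lambda'$, and so
\[
\|s_I\|\le\|w_{I'}\|+\xi+\|u_I\|\le2\xi+\delta\|u\|+\|u_I\|\le2\xi+\gamma .
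\]
Finally, $\|s_{(\Lambda')^c}\|\le\|s_I\|+\|s_{\Lambda^c}\|$.
\end{proof}

Given $y$, let $I_0$ index its $k$ entries of largest magnitude, and put $\Delta=y-y_{I_0}$ and $\sigma=\|\Delta\|$. At position $j$, regard the labels as level $T+1$ of the tree, each being a child of its bucket of level $T$. Set $s_{T+1}=y_{I_0}$. Call position $j$ \emph{$\gamma$-good} for $y$ if, for all $0\le r\le T$, the matrix $\Gamma_{jr}$ is RIP and $B_{jr}y$ has a $\gamma$-split $(s_r,u_r)$ for $\Gamma_{jr}$, with
\begin{equation}\label{eq:dom}
\sum_{b'\text{ child of }b}s_{r+1}(b')^2\le s_r(b)^2\qquad\text{for every bucket $b$ of level $r$.}
\end{equation}

\begin{lemma}\label{lem:det}
Suppose that $\Phi$ is RIP and that $(y_{I_0},\Delta)$ is a $\gamma$-split of $y$ for $\Phi$. If $d>q$, suppose also that the decoder of the code is correct and that at least $(1-\eta/2)L$ positions are $\gamma$-good for $y$. Then for all $h$,
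\[
\|\rec(h)-y\|^2\le\sigma^2+C\gamma^2+C\|h-Ay\|^2 .
\]
\end{lemma}
\begin{proof}
We first bound $\mu=\|y_{I_0\setminus\Lambda}\|$, which is zero if $d\le q$. Consider a good position $j$. Let $\Lambda_{T+1}$ be the set of children of $\Lambda'_T$, and put $\mu_r=\|(s_r)_{\Lambda_r^c}\|$. Then $\mu_0=0$. By \eqref{eq:dom} and Lemma~\ref{lem:est},
\[
\mu_{r+1}\le\|(s_r)_{(\Lambda'_r)^c}\|\le C(\|e_{jr}\|+\gamma+\mu_r).
\]
Every label $i\in\Lambda_{T+1}$ has $c(i)_j\in S_j$. Since $T$ is an absolute constant,
\[
\sum_{i\in I_0:\ c(i)_j\notin S_j}y_i^2\le\mu_{T+1}^2\le C\Big(\gamma^2+\sum_r\|e_{jr}\|^2\Big).
\]
A label outside $\Lambda$ is missed at more than $\eta L$ positions, and hence at more than $\eta L/2$ good ones. Summing over the good positions and using \eqref{eq:noise}, we get
\begin{equation}\label{eq:mu}
\mu^2\le\frac{2C}{\eta L}\Big(L\gamma^2+\sum_{j,r}\|e_{jr}\|^2\Big)\le C'\big(\gamma^2+\|h-Ay\|^2\big).
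\end{equation}

In the last call to $\est$, Lemma~\ref{lem:est} gives $\xi=\|(w-y)_\Lambda\|_{[2k]}\le C(\|h-Ay\|+\gamma+\mu)$. We finish with an exchange argument like that of \cite{pw}. With $I=(I_0\cap\Lambda)\setminus J$,
\[
\|w_J-y\|^2\le\xi^2+\|y_{J^c}\|^2=\xi^2+\sigma^2+\mu^2+\|y_I\|^2-\|y_{J\setminus I_0}\|^2 .
\]
If $I$ is nonempty, then $|J|=2k$ and $|J\setminus I_0|\ge k+|I|\ge2|I|$. So there is a set $I'\subset J\setminus I_0$ with $|I'|=|I|$ and $2\|y_{I'}\|^2\le\|y_{J\setminus I_0}\|^2$. From $\|w_I\|\le\|w_{I'}\|$ we get $\|y_I\|\le\|y_{I'}\|+2\xi$, and hence $\|y_I\|^2\le\|y_{J\setminus I_0}\|^2+8\xi^2$. In all cases,
\begin{equation}\label{eq:last}
\|\rec(h)-y\|^2\le\sigma^2+\mu^2+9\xi^2\le\sigma^2+C\big(\mu^2+\gamma^2+\|h-Ay\|^2\big).
\end{equation}
Substituting \eqref{eq:mu} proves the lemma.
\end{proof}

Let $\Pi$ be the orthogonal projection that subtracts the mean on each set of buckets $[q]\times\{a\}$. The zero-sum condition says that $\Gamma_{jr}=\Gamma_{jr}\Pi$.

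\begin{lemma}\label{lem:random}
Let $\Gamma=\Gamma_{jr}$, and fix $u$ with $\Pi u=u$. With probability at least $1-1/N$, the matrix $\Gamma$ is RIP, $\|\Gamma u\|\le2\|u\|$, and $\|(\Gamma^\top\Gamma-I)u\|_{[2k]}\le\delta\|u\|$. For $\Gamma=\Phi$ and any fixed $u\in\R^d$, the same holds with probability at least $1-(k/d)^{12}$.
\end{lemma}
\begin{proof}
We use the net argument of \cite{bddw}. A row $\zeta$ of $\sqrt{m_0}\,\Gamma_{jr}$ can be generated by drawing a uniform perfect matching of each set $[q]\times\{a\}$, and giving each matched pair random opposite signs. Given the matchings, $\zeta^\top v$ is a Rademacher sum whose squared coefficients add up to at most $2\|v\|^2$. So $\zeta$ is subgaussian with an absolute constant. Its covariance is $\Xi=\frac q{q-1}\Pi$. For fixed unit vectors $v,v'$, Bernstein's inequality gives
\[
\Pr\big[|v^\top(\Gamma^\top\Gamma-\Xi)v'|>\delta/4\big]\le2\exp(-\delta^2m_0/C).
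\]
Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension at most $k_1$, and add $u/\|u\|$ if $u\ne0$. There are $\exp(O(k\log N))$ points in all. By a union bound over pairs of points, with probability at least $1-1/N$ we have $|v^\top(\Gamma^\top\Gamma-\Xi)v'|\le\delta/2$ whenever each of $v,v'$ is a $k_1$-sparse unit vector or $u/\|u\|$.

The entries of $\Xi-I$ have magnitude at most $1/(q-1)$, and $(\Xi-I)u=u/(q-1)$. So replacing $\Xi$ by $I$ costs at most $k_1/(q-1)\le\delta/2$. This gives all three claims. For $\Phi$ the covariance is $I$, the nets have $\exp(O(k\log(d/k)))$ points, and there are at least $C_m\delta^{-2}k\log(d/k)$ rows.
\end{proof}

In both parts below, the positions fail independently, each with probability at most $C/N$. If $C_L\ge96/\eta$ and $C_N$ is large, the probability that more than $\eta L/2$ of them fail is at most
\begin{equation}\label{eq:fail}
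2^L(C/N)^{\eta L/2}\le N^{-\eta L/8}\le d^{-12}.
\end{equation}
The code fails with probability at most $N^{-L}\le d^{-12}$, and $\Phi$ fails with probability at most $(k/d)^{12}$. The sum of these three probabilities is at most $(k/d)^{10}$.

\medskip\noindent{\bf Part (a).}
Say that position $j$ fails if some $\Gamma_{jr}$ is not RIP. This event does not depend on $y$.

Sort any vector $u$ by magnitude and cut it into pieces of size $k$. Each piece after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the previous piece. So, as in \cite{hklz}, the norms of the pieces sum to at most $\|u\|+\|u\|_1/\sqrt k$. For an RIP matrix $\Gamma$, this and \eqref{eq:rip} give
\begin{equation}\label{eq:shell}
\delta\|u\|+\delta\|\Gamma u\|+\|(\Gamma^\top\Gamma-I)u\|_{[2k]}\le4\delta\big(\|u\|+\|u\|_1/\sqrt k\big).
\end{equation}
Put $\gamma=8\delta\sqrt{\sperr(k,y)}$. By \eqref{eq:shell}, $(y_{I_0},\Delta)$ is a $\gamma$-split for $\Phi$.

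Now let $y\ge0$, and let $j$ be a position that does not fail. Call a bucket $b$ of level $r$ \emph{heavy} if it contains a label of $I_0$ or if $(B_{jr}\Delta)(b)>\|\Delta\|_1/k$. Each level has at most $2k$ heavy buckets. Let $s_r$ be the restriction of $B_{jr}y$ to them, and let $u_r=B_{jr}y-s_r$. Then $u_r$ vanishes on $\supp(s_r)$, and
\[
\|u_r\|_1\le\|\Delta\|_1,\qquad \|u_r\|_\infty\le\|\Delta\|_1/k,\qquad \|u_r\|\le\|\Delta\|_1/\sqrt k .
\]
By \eqref{eq:shell}, $(s_r,u_r)$ is a $\gamma$-split.

Since $y\ge0$, the parent of a heavy bucket is heavy, as is the parent of a label in $I_0$. The values of $s_{r+1}$ on the children of $b$ are therefore nonnegative and sum to at most $s_r(b)$. This implies \eqref{eq:dom}, so $j$ is $\gamma$-good. Lemma~\ref{lem:det} now applies to all $y\ge0$ at once. For small $c_0$ we have $C\gamma^2\le\frac\epsilon2\sperr(k,y)$, which proves (a).

\medskip\noindent{\bf Part (b).}
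Fix $y\in\R^d$ and condition on the code. At position $j$, take $s_r=B_{jr}y_{I_0}$ and $u_r=\Pi B_{jr}\Delta$. Then $\Gamma_{jr}B_{jr}y=\Gamma_{jr}(s_r+u_r)$. Except with probability $k^2/q\le1/N$, the labels in $I_0$ have distinct salts, and then \eqref{eq:dom} holds with equality.

Write $i\sim i'$ if $c(i)_j$ and $c(i')_j$ share their first $r$ digits. For any fixed $v\in\R^d$,
\[
\|\Pi B_{jr}v\|^2=\sum_{i\sim i'}v_iv_{i'}\big(\mathbf 1[t_{ij}=t_{i'j}]-1/q\big).
\]
The terms with $i\ne i'$ have mean zero, and are uncorrelated for distinct unordered pairs. Hence
\begin{equation}\label{eq:var}
\E\|\Pi B_{jr}v\|^2=(1-1/q)\|v\|^2,\qquad \operatorname{Var}\|\Pi B_{jr}v\|^2\le2\|v\|^4/q .
\end{equation}
So $\|u_r\|^2\le2\sigma^2$ except with probability $2/q$.

Each coordinate of $u_r$ has mean zero and variance at most $\sigma^2/q$, and $u_r$ is independent of the salts of $I_0$. Thus $\E\|(u_r)_{\supp(s_r)}\|^2\le k\sigma^2/q$. By Markov's inequality, $\|(u_r)_{\supp(s_r)}\|\le\delta\sigma$ except with probability $k/(\delta^2q)\le1/N$.

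Finally, condition on the salts and apply Lemma~\ref{lem:random} to $\Gamma_{jr}$ and $u_r$. After a union bound over $r$, position $j$ is $7\delta\sigma$-good except with probability $C/N$. These events are independent over $j$, so \eqref{eq:fail} applies. Lemma~\ref{lem:random} also shows that $(y_{I_0},\Delta)$ is a $7\delta\sigma$-split for $\Phi$. Lemma~\ref{lem:det} with $\gamma=7\delta\sigma$ proves (b) for small $c_0$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

Let $Z(x)=1$ if the inequality of Theorem~\ref{thm:recon}(b) fails for $y=p(x)$ and some $h$, and let $Z(x)=0$ otherwise. This indicator depends on $(A,\rec)$ but not on $H$. Write $\sigma(x)=\sigma_k(p(x))$. By Cauchy--Schwarz, $\sperr(k,p(x))\le(1+d/k)\sigma(x)^2$. So on the event of Theorem~\ref{thm:recon}(a), for every $H$ and almost every $x$,
\[
\|F(x)-p(x)\|^2\le C_1\|H(x)-Ap(x)\|^2+\Big(1+\frac\epsilon2\Big)\sigma(x)^2+\frac\epsilon2\cdot\frac dk\,Z(x)\sigma(x)^2 .
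\]
By Fubini's theorem, the mean of $(d/k)\,\E_x[Z(x)\sigma(x)^2]$ over $(A,\rec)$ is at most $(k/d)^9\,\E_x\sigma(x)^2$. By Markov's inequality, this quantity is at most $\E_x\sigma(x)^2$ except with probability $(k/d)^9$. Since $(k/d)^9+(k/d)^{10}\le(k/d)^8$, integrating over $x$ proves the first claim. The second follows by integrating the inequality in part (a). \qed

\medskip
For Remark~\ref{rem:signed}, note that \eqref{eq:last} and \eqref{eq:shell} do not use the signs of $y$. If $\Phi$ is RIP, they and the trivial bound $\mu\le\|y\|$ give $\|\rec(h)-y\|^2\le C_1\|h-Ay\|^2+C(d/k)\|y\|^2$ for all $y$ and $h$. Use this inequality where $Z(x)=1$. By Markov's inequality, $(d/k)\,\E_x[Z(x)\|p(x)\|^2]\le(k/d)^4\,\E_x\|p(x)\|^2$ except with probability $(k/d)^5$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use a volume argument in the manner of \cite{dipw}. Take $H(x)=Ax$ at all but one point. This shows that $\|\rec(h)-y\|^2\le C_1\|h-Ay\|^2$ for every $h$ and every $k$-sparse $y\in\{0,1\}^d$.

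Fix $k$ disjoint groups of $n=\lfloor d/k\rfloor\ge2$ labels, and let $y$ select one uniform label from each group independently. Then $\E\|Ay-\E Ay\|^2\le k$. So at least half of these $n^k$ vectors have their images in one ball of radius $\sqrt{2k}$. Cover this ball by at most $(1+\sqrt{160C_1})^m$ balls of radius $\sqrt{k/(20C_1)}$.

If $Ay$ and $Ay'$ lie in the small ball with center $h$, then $y$ and $y'$ are both within $\sqrt{k/20}$ of $\rec(h)$. Hence $\|y-y'\|^2\le k/5$, so they differ in at most $k/10$ groups. A small ball thus accounts for at most $\sum_{t\le k/10}\binom ktn^t\le2^{k/2}n^{k/10}\le n^{0.6k}$ vectors. It follows that $n^{0.4k}\le2(1+\sqrt{160C_1})^m$, and taking logarithms gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Fix $v\in\R^d$ and condition on the code. Each row $\zeta$ of $\sqrt m\,A$ is a uniform sign vector, so $\E\|Av\|^2=\|v\|^2$ and $\E(\zeta^\top v)^4\le3\|v\|^4$. Given the salts, the rows are independent. The conditional variance of $\|Av\|^2$ therefore has mean at most $3\|v\|^4/m$.

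If $d>q$, the conditional mean of $\|Av\|^2$ is a convex combination of $\|v\|^2$ and the variables $\frac q{q-1}\|\Pi B_{jr}v\|^2$. By \eqref{eq:var} its variance is at most $8\|v\|^4/q$, and $m=O(N^2)=O(q)$. If $d\le q$, there are no salts and this term is absent. In both cases, $\|Av\|^2$ has standard deviation at most $C\|v\|^2/\sqrt m$.

Now let $v_x=G(x)-p(x)$. By Minkowski's inequality, $\E_x\|Av_x\|^2$ has standard deviation at most $C\,\E_x\|v_x\|^2/\sqrt m$. Its mean is $\E_x\|v_x\|^2$, and Chebyshev's inequality completes the proof. \qed

\end{document}
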